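# Tightening Finite-Horizon Safety Bounds of DNN-Controlled Systems with Few Time-Independent Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single barrier certificate bounds the safety probability of a DNN-controlled system linearly or exponentially in the horizon $T$, but the bound can be very loose. Time-varying certificates are tight, at the price of one function per time step. We ask how many time-independent functions a tight bound really needs, and determine the answer within a factor $\log T$ for three classes of certificates.

Combinations of polynomial and real exponential bounds need $\Theta(T)$ functions. Nonnegative vector certificates, which include $k$-inductive ones, need $\Omega(\sqrt T)$ functions, and a lazy form of $k$-induction achieves $O(\sqrt T\log T)$. If the base of the exponential may be complex, $O(\log^3T)$ functions suffice, while every certificate needs $\Omega(\log^2T)$ in the worst case. The constructions apply to every system and cover all horizons up to $T$ at once. The lower bounds hold even for proving that a system which is 99% safe is 1% safe.

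## 1 Introduction

Controllers implemented by deep neural networks (DNNs) act on noisy observations, so their safety is often a matter of probability. Barrier certificates bound this probability through inequalities that involve only one step of the system.

Zhi et al. [1] organize such certificates into a framework for DNN-controlled systems. For a finite horizon $T$, they derive bounds that are linear or exponential in $T$, each from one function of the state. They also use $k$-inductive certificates, though only for infinite horizons. They observe that the tightness of the bounds varies, and leave its causes to future work.

Time-independent certificates are known to be conservative [2]. The established remedy is to let the certificate depend on time [3,4]. Dynamic programming then supplies an exact certificate, but it has $T+1$ functions, and every time step requires its own check over the state space.

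In this paper we study the range between one function and $T+1$ functions. *How many time-independent functions are needed for a tight finite-horizon bound, and does $k$-induction reduce this number?*

A tight certificate must separate a failure at time $T$ from a failure at time $T+1$, so it has to contain a clock. Real exponentials make poor clocks. The cycles of $k$-induction are quadratically better, and complex exponentials are exponentially better.

**Contributions.**

1. We introduce *oscillating* certificates. At any fixed accuracy, $O(\log^3T)$ of them bound the entire safety curve from both sides. Each is checked separately by time-independent conditions.
2. We introduce *lazy $k$-inductive* certificates. They use only nonnegative functions and coefficients, and are tight with $O(\sqrt T\log T)$ functions.
3. We prove lower bounds of $\Omega(T)$, $\Omega(\sqrt T)$ and $\Omega(\log^2T)$ on one explicit system. The square-root bound rests on a new inequality that limits how sharply a bounded positive linear system can switch on.

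The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 DNN-Controlled Systems

Following [1], a system has a state space $S$, an initial set $S_0$ and an unsafe set $S_u$. It evolves by
$$s_{t+1}=f(s_t,\pi(s_t+\delta_t)),$$
where $\pi$ is the policy and the noises $\delta_t$ are independent with law $\mu$. All maps and sets are measurable, and certificate functions are bounded. Write
$$(\mathcal PB)(s)=\mathbb E_{\delta\sim\mu}\big[B(f(s,\pi(s+\delta)))\big].$$

Let $\tau\in\{0,1,\dots,\infty\}$ be the first time in $S_u$, and let $F_j(s)=\mathbb P_s[\tau\le j]$. The safety probability over horizon $j$ is $1-F_j(s)$. For bounded $b$, the Markov property gives
$$B(s)=\mathbb E_s[b(\tau)]\ \text{ on }S\quad\Longrightarrow\quad \mathcal PB(s)=\mathbb E_s[b(\tau-1)]\ \text{ on }S\setminus S_u.\tag{1}$$

Throughout, $T\ge2$. Vector inequalities are entrywise, and asymptotic notation hides absolute constants unless stated otherwise.

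### 2.2 Barrier Certificates and Their Order

**Definition 1 (Certificates of Order $k$).** A *certificate of order $k$* is a family $V_j(s)=\langle c_j,B(s)\rangle$ for $0\le j\le T$, with $B:S\to\mathbb R^k$ and $c_j\in\mathbb R^k$, such that
$$
\begin{aligned}
&V_0\ge0&&\text{on }S,&&\text{(C1)}\\
&V_j\ge1&&\text{on }S_u,\text{ for }j\le T,&&\text{(C2)}\\
&\mathcal PV_j\le V_{j+1}&&\text{on }S\setminus S_u,\text{ for }j<T.&&\text{(C3)}
\end{aligned}
$$

Induction on $j$ gives $F_j\le V_j$, so $1-V_j$ is a lower bound on the safety probability. The certificate is *$\varepsilon$-tight* if $V_j\le F_j+\varepsilon$ on $S$ for all $j\le T$. In a neural implementation, $k$ is the number of network outputs.

## 3 Verification Problem and Main Results

### 3.1 Problem Statement

We single out two classes that contain the usual certificates.

**Definition 2 (Non-Oscillating and Positive Certificates).** Consider a certificate of the form $V_j=c^\top\Lambda^jB$, where $\Lambda$ is a real $k\times k$ matrix.

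- It is *non-oscillating* if all eigenvalues of $\Lambda$ are real and positive.
- It is *positive* if $B$, $c$ and $\Lambda$ are entrywise nonnegative and $\mathcal PB\le\Lambda B$ on $S\setminus S_u$.

For positive certificates, (C1) and (C3) are automatic. Condition (C2) holds if $B\ge b$ on $S_u$ for a vector $b$ with $c^\top\Lambda^jb\ge1$ for all $j\le T$. This last test does not involve the system, so $O(k)$ checks over the state space suffice.

**Linear and exponential bounds.** After rescaling, the certificates of [1, Theorems 4 and 5] satisfy $\mathcal PB\le B/\alpha+\beta$, with $\alpha=1$ in the linear case. The vector $(B,1)$ gives a non-oscillating certificate of order two, which is also positive when $\beta\ge0$.

Here (C2) holds if $1/\alpha+\beta\ge1$. Theorem 5 of [1] omits such a condition, but one is needed. If each step fails with probability $0.1$, then $B=\mathbf 1_{S_u}$, $\alpha=2$ and $\beta=0.1$ would otherwise certify safety probability $0.8$ at every horizon.

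**$k$-inductive bounds.** A certificate with $\mathcal P^kB\le B$, as in [5] and [1, Theorem 9], gives a positive certificate of order $k$. Its components are $B,\mathcal PB,\dots,\mathcal P^{k-1}B$, the matrix $\Lambda$ is a cyclic shift, and $c$ is the all-ones vector.

**Problem.** For each class, find the least order at which every system has an $\varepsilon$-tight certificate.

### 3.2 Overview of the Results

For fixed $\varepsilon\in(0,1/2)$ the answer is as follows.

| Class | Necessary order | Sufficient order |
|---|---|---|
| Non-oscillating | $\Omega(T)$ | $T+1$ |
| Positive | $\Omega(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Unrestricted | $\Omega(\log^2T)$ | $O(\log^3T)$ |

The entry $T+1$ is dynamic programming. Polynomial interpolation gives $F_j=\sum_{i=0}^T\binom ji B_i$, which corresponds to a single Jordan block. Sections 4–6 establish the other entries.

## 4 Oscillating Barrier Certificates

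We keep the form of an exponential certificate and let its base be complex. Call complex numbers $(a_i,z_i)_{i\le m}$ an *$\eta$-clock* if $|z_i|=e^{-1/T}$ and
$$\Big|\operatorname{Re}\sum_{i=1}^m a_iz_i^x-\mathbf 1[x\le0]\Big|\le\eta\qquad\text{for all integers }x\ge-T.\tag{2}$$
A clock does not depend on the system.

**Theorem 1 (Two-Sided Bounds from Oscillating Certificates).** *Given an $\eta$-clock, suppose that $B_1,\dots,B_m:S\to\mathbb C$ satisfy*
$$B_i=1\ \text{ on }S_u,\qquad |B_i-z_i\,\mathcal PB_i|\le\zeta\ \text{ on }S\setminus S_u.\tag{3}$$
*Then for all $s\in S$ and $j\le T$,*
$$\Big|F_j(s)-\operatorname{Re}\sum_i a_iz_i^{-j}B_i(s)\Big|\le\eta+2eT\zeta\sum_i|a_i|.$$

*Intuition.* Condition (3) forces $B_i(s)$ to be close to $\mathbb E_s[z_i^\tau]$. The clock turns these values into the distribution function of $\tau$.

**Theorem 2 (Completeness at Polylogarithmic Order).** *For $\eta\in(0,1/2)$ there is an $\eta$-clock with*
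$$m=O\big(\eta^{-2}\log^3(T/\eta)\big),\qquad \sum_i|a_i|=O(\log(T/\eta)).$$
*Every system has functions satisfying (3) with $\zeta=0$, and has a $2\eta$-tight certificate of order $2m+1$.*

*Intuition.* A step has many Fourier coefficients, but their absolute values have only a logarithmic sum. A small random sample of its frequencies therefore reproduces it at every integer.

*Remark 1.* A residual $\zeta$ of order $\eta/(T\log(T/\eta))$ is enough. This is within a logarithm of the per-step tolerance of dynamic programming.

Any uniform $\zeta/2$-approximation of the exact solution on $S\setminus S_u$, extended by $1$ on $S_u$, satisfies (3). In particular, ReLU networks suffice when $S$ is bounded and each map $s\mapsto\mathbb P_s[\tau=t]$ is uniformly continuous on $S\setminus S_u$.

## 5 Lazy $k$-Inductive Barrier Certificates

Oscillating certificates use cancellation. A smaller saving is possible without it.

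**Definition 3 (Lazy Cycles).** A *lazy cycle* with length $m$, stride $h\ge1$ and drift $\kappa\ge0$ is a family of nonnegative functions $(B_i)_{i\in\mathbb Z_m}$ such that
$$\mathcal PB_i\le e^{1/T}\Big(\big(1-\tfrac1h\big)B_i+\tfrac1hB_{i+1}\Big)+\kappa\qquad\text{on }S\setminus S_u.\tag{4}$$

For $h=1$ and $\kappa=0$, this is $m$-induction with an exponential weight. For larger $h$, the induction advances by one position per $h$ steps on average.

**Theorem 3 (Completeness at Square-Root Order).** *For $\varepsilon\in(0,1/2)$, every system has an $\varepsilon$-tight positive certificate of order*
$$O\big(\varepsilon^{-5/2}\sqrt T\log T\big).$$
*It consists of lazy cycles and one constant function. The matrix $\Lambda$, the vector $c$ and the value of $B$ on $S_u$ do not depend on the system.*

*Intuition.* We split the step into nonnegative bumps of increasing width. Cycles of stride one reproduce the first bump, which has width about $\sqrt T$ and contains the discontinuity. Lazy cycles reproduce the wider, smooth bumps. Each cycle also repeats its bump at unwanted times, and averaging over random cycle lengths makes these repetitions small.

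## 6 Lower Bounds on the Order

One system gives all three lower bounds. It describes a cart that approaches a wall at unit speed and may lurch forward on its first step.

Fix $p\in(0,1/2)$. Let $S=[0,2T]^2\times\{0\}$, with noise uniform on $[-1,1]^3$, and set
$$f((x,u,0),a)=\big(\max\{x-1-au,0\},\,0,\,0\big),$$
$$\pi(o)=\min\big\{1,\max\{0,(o_3-1+2p)/p\}\big\}.$$
Let $S_u=\{x=0\}$ and $S_0=\{x\ge T+1\}$. The state space is compact, the dynamics are Lipschitz, and the policy has two ReLU neurons. The assumptions of [1] therefore hold.

**Theorem 4 (Necessary Order).** *This system has safety probability at least $1-p$ over horizon $T$ from every initial state. Suppose that a certificate of order $k$ proves safety probability at least $p$, meaning that $V_T\le1-p$ on $S_0$. Then:*

1. *$k=\Omega(p^4\log^2T)$;*
2. *$k=\Omega(p^2T)$ if the certificate is non-oscillating;*
3. *$k=\Omega(p^6\sqrt T)$ if the certificate is positive.*

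*Intuition.* At distance $d$ from the wall, the sequence $j\mapsto V_j$ must stay bounded and jump at $j=d$. Parts 2 and 3 follow from the next two lemmas, neither of which restricts the size of the coefficients.

**Lemma 1 (Jumps of Real Exponential Sums).** *Let $g(t)=\sum_{i=1}^ka_ie^{\lambda_it}$ with real $a_i,\lambda_i$. For every integer $d$ and odd integer $n\ge3$,*
$$|g(d)-g(d-1)|\le\frac\pi n\max\Big\{|g(t)|:\ t\in\mathbb Z,\ \big|t-d+\tfrac12\big|\le\big(k-\tfrac12\big)n\Big\}.$$

**Lemma 2 (Jumps of Positive Linear Systems).** *Let $g(t)=c^\top\Lambda^tb$, where $b$, $c$ and the $k\times k$ matrix $\Lambda$ are nonnegative. Put $d=\lfloor T/2\rfloor$. Suppose that $g(t)\le1$ for $0\le t<T$, and that*
$$g(t)-g(t')\ge\gamma>0\qquad\text{whenever }0\le t'<d\le t<T.$$
*Then $k=\Omega(\gamma^3\sqrt T)$.*

*Intuition.* The number $g(t)$ is the total weight of walks of length $t$ on $k$ vertices. Long walks contain many loops of length less than $2k$. Inserting and deleting these loops relates nearby values of $t$. After averaging over windows longer than $k$, the sequence can rise only on the time scale $\sqrt T$.

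*Remark 2.* The power $\eta^{-2}$ in Theorem 2 is also necessary. For an $\varepsilon$-tight certificate of this system, consider the matrix with entries $V_j(d,0,0)-V_{j-1}(d,0,0)$, where $1\le j,d\le T$. It has rank at most $k$ and is entrywise within $\varepsilon$ of the identity. The inequality $\operatorname{rank}A\ge(\operatorname{tr}A)^2/\|A\|_F^2$ gives $k=\Omega(\min\{T,\varepsilon^{-2}\})$ for $\varepsilon\le1/2$.

## 7 Related Work

**Barrier Certificates over Finite Horizons.** Linear and exponential bounds go back to Kushner [6]. Their conservatism is examined in [2,7], and refined scalar conditions appear in [8]. Mazouz et al. [3,4] obtain tighter bounds from time-varying certificates. Xue [9] proves completeness of barrier conditions for uniformly elliptic diffusions over finite horizons. Vector certificates with comparison matrices appear in [10,11]. To our knowledge, no earlier work proves completeness with $o(T)$ functions for arbitrary discrete-time systems, or bounds the necessary number from below.

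**Transforms and Approximation.** Recovering a distribution from its generating function at complex points is classical [12]. Theorem 2 uses Maurey's sampling method [13]. The exponents $2$ and $3$ in our unrestricted bounds are those of the known estimates for the approximate rank of the triangular matrix [14,15]. For that class, our contribution is the connection to locally checkable certificates. Lemma 1 is a lattice counterpart of the Bernstein inequality of Borwein and Erdélyi [16], which assumes a bound on a whole interval.

**Positive Systems and Automata.** Positivity can increase the dimension needed to realize a sequence exactly [17]. Yao [18] bounds the growth of phase-type densities in continuous time. Lemma 2 treats discrete time, where exact cycles are available, and arbitrary nonnegative weights. Averaging over cycle lengths is the fingerprinting idea used for unary probabilistic automata [19]. We are not aware of the square-root law in either literature.

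## 8 Conclusion and Future Work

The looseness of linear and exponential bounds is caused in part by their dependence on time. In the worst case, neither better training nor a sum of $o(T)$ such certificates removes it. Lazy $k$-induction removes it with about $\sqrt T$ functions, and complex bases remove it with polylogarithmically many.

A factor $\log T$ remains open in two rows of our table. The results are asymptotic and count functions rather than neurons. We have not evaluated how easily the new certificates can be trained.

## References

1. Zhi, D., Wang, P., Liu, S., Ong, L., Zhang, M.: Unifying qualitative and quantitative safety verification of DNN-controlled systems. CAV (2024). arXiv:2404.01769
2. Laurenti, L., Lahijanian, M.: A unifying perspective for safety of stochastic systems: from barrier functions to finite abstractions. arXiv:2310.01802
3. Mazouz, R., Laurenti, L., Lahijanian, M.: Time-varying reach-avoid control certificates for stochastic systems. arXiv:2603.25816
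4. Mazouz, R., Laurenti, L., Lahijanian, M.: Stochastic barrier certificates in the presence of dynamic obstacles. arXiv:2604.20208
5. Anand, M., Murali, V., Trivedi, A., Zamani, M.: $k$-inductive barrier certificates for stochastic systems. HSCC (2022)
6. Kushner, H.J.: Stochastic Stability and Control. Academic Press (1967)
7. On the construction of barrier certificate: a dynamic programming perspective. arXiv:2507.17222
8. Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518
9. Xue, B.: Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888
10. Sogokon, A., Ghorbal, K., Tan, Y.K., Platzer, A.: Vector barrier certificates and comparison systems. FM (2018)
11. Feng, S., Chen, M., Xue, B., Sankaranarayanan, S., Zhan, N.: Unbounded-time safety verification of stochastic differential dynamics. CAV (2020)
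12. Abate, J., Whitt, W.: Numerical inversion of probability generating functions. Oper. Res. Lett. 12 (1992)
13. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle (1980–81)
14. Alon, N., Lee, T., Shraibman, A., Vempala, S.: The approximate rank of a matrix and its algorithmic applications. STOC (2013)
15. Kashin, B.S., Malykhin, Yu.V., Ryutin, K.S.: Kolmogorov width and approximate rank. Proc. Steklov Inst. Math. 303 (2018)
16. Borwein, P., Erdélyi, T.: A sharp Bernstein-type inequality for exponential sums. J. Reine Angew. Math. 476 (1996)
17. Benvenuti, L., Farina, L.: A tutorial on the positive realization problem. IEEE Trans. Autom. Control 49 (2004)
18. Yao, R.: A proof of the steepest increase conjecture of a phase-type density. Stochastic Models 18 (2002)
19. Ambainis, A.: The complexity of probabilistic versus deterministic finite automata. ISAAC (1996)

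# Appendix

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Let $B_i^*(s)=\mathbb E_s[z_i^\tau]$, with $z_i^\infty=0$. By (1), this function satisfies (3) with $\zeta=0$. Hence
$$\|B_i-B_i^*\|_\infty\le\zeta+e^{-1/T}\|B_i-B_i^*\|_\infty,$$
which gives $\|B_i-B_i^*\|_\infty\le2T\zeta$.

Apply (2) with $x=\tau-j$, noting that it also holds for $x=\infty$. Taking expectations gives
$$\Big|F_j-\operatorname{Re}\sum_ia_iz_i^{-j}B_i^*\Big|\le\eta.\tag{5}$$
The claim follows because $|z_i^{-j}|\le e$. ∎

### A.2 Proof of Theorem 2

Put $N=T+\lceil T\ln(2/\eta)\rceil$. Let $q$ be the $N$-periodic function on $\mathbb Z$ with $q(x)=e^{x/T}$ for $-T\le x\le0$ and $q(x)=0$ for $0<x<N-T$. Then
$$\big|e^{-x/T}q(x)-\mathbf 1[x\le0]\big|\le\eta/2\qquad(x\ge-T).$$

Write $q(x)=\sum_{-N/2<l\le N/2}\hat q_l\,e^{2\pi\mathrm ilx/N}$. The total variation of $q$ over a period is $2$. Summation by parts gives, for $l\ne0$,
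$$|\hat q_l|\le\frac1{N|\sin(\pi l/N)|}\le\frac1{2|l|}.$$
Thus $A:=\sum_l|\hat q_l|\le2+\ln N$.

Let $m=\lceil72A^2\eta^{-2}\ln(4N)\rceil$. Draw $l_1,\dots,l_m$ independently with probabilities $|\hat q_l|/A$, and set
$$a_i=\frac Am\,\frac{\hat q_{l_i}}{|\hat q_{l_i}|},\qquad z_i=e^{-1/T+2\pi\mathrm il_i/N}.$$

The function $e^{x/T}\operatorname{Re}\sum_ia_iz_i^x$ is $N$-periodic. At each $x$ it is the average of $m$ independent variables in $[-A,A]$ with mean $q(x)$. By Hoeffding's inequality and a union bound, it is within $\eta/6$ of $q$ everywhere, except with probability at most
$$2N\exp\big(-m\eta^2/(72A^2)\big)\le1/2.$$
For a successful draw, the error in (2) is at most $e\eta/6+\eta/2\le\eta$, and $\sum_i|a_i|=A$.

Finally, put $V_j=\eta+\operatorname{Re}\sum_ia_iz_i^{-j}B_i^*$. By (5), $F_j\le V_j\le F_j+2\eta$, which gives (C1), (C2) and tightness. Condition (C3) holds with equality. The components are the constant function and the real and imaginary parts of the $B_i^*$. ∎

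## B Proof of Theorem 3

Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and put $w=\sqrt{T/\eta}$.

**Step 1: Nonnegative bumps.** Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_l(x)=\chi(|x|/(4^lw))$ for $l\ge0$, and $\chi_{-1}=0$. Let $l_*\ge0$ be least with $4^{l_*}w\ge T$. For $0\le l\le l_*$ define
$$\psi_l(x)=e^{x/T}\big(\chi_l(x)-\chi_{l-1}(x)\big)\mathbf 1[x\le0].$$

Then $0\le\psi_l\le1$, the support of $\psi_l$ lies in $[-2\cdot4^lw,0]$, and
$$\sum_l\psi_l(x)=e^{x/T}\mathbf 1[x\le0]\qquad(x\ge-T).\tag{6}$$
For $l\ge1$, the function $\psi_l$ vanishes near $0$ and is smooth. Since $4^lw\le4T$ for these $l$, we have $\|\psi_l''\|_\infty=O(16^{-l}w^{-2})$.

**Step 2: Random periods.** Set
$$h_l=8^l,\quad w_l=2^{1-l}w,\quad Q_l=\big\lceil1600\,w\,2^{-l/2}/\eta\big\rceil,\quad R=\big\lceil e\log_2(4T)/\eta\big\rceil.$$
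For each $l$, draw $R$ independent uniform integers $m\in[Q_l,2Q_l)$. Each draw defines a cycle with profile
$$\Psi(x)=\sum_{a\in\mathbb Z}\psi_l(x+amh_l).$$
The support of $\psi_l$ has length at most $w_lh_l$, and $Q_l\ge3w_l$. The translates therefore have disjoint supports.

Call the cycle *aliased at $x$* if $\Psi(x)\ne\psi_l(x)$. With $y=|x|/h_l$, this requires $|y-am|\le w_l$ for some integer $a\ge1$. In that case $y\ge2w_l$ and
$$\frac{y-w_l}{2Q_l}\le a\le\frac{y+w_l}{Q_l}.$$
The endpoints have ratio at most $6$, so $\sum1/a\le3$ over this range. Each $a$ allows at most $2w_l/a+1$ values of $m$. The probability of aliasing is thus at most $7w_l/Q_l+y/Q_l^2$.

Let $X_x$ count the cycles aliased at $x\ge-T$. Summing over $l$ gives
$$\mathbb EX_x\le\frac{48R\eta}{1600}\Big(1+\frac{|x|}T\Big)\le\frac16R\eta\,e^{x/T}.$$
A sum $X$ of independent indicators satisfies the Chernoff bound $\mathbb P[X\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EX$. Moreover, $e^{x/T}\ge n/e$ when $x\ge(n-2)T$ and $n\ge1$. Hence
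$$\sum_{x\ge-T}\mathbb P\big[X_x\ge R\eta e^{x/T}\big]\le T\sum_{n\ge1}(4T)^{-n}<1.$$

Fix a draw for which none of these events occurs. Put $\varphi(x)=e^{-x/T}R^{-1}\sum_{\text{cycles}}\Psi(x)$ and $\varphi(\infty)=0$. By (6),
$$\mathbf 1[x\le0]\le\varphi(x)\le\mathbf 1[x\le0]+\eta\qquad\text{for integers }x\ge-T.\tag{7}$$

**Step 3: The certificate.** Define a vector $b(u)$ with one constant coordinate $1$ and, for each cycle, the coordinates
$$b(u)_i=e^{-u/T}\Psi(u-ih_l),\qquad i\in\mathbb Z_m.$$
At $u=\infty$ the cycle coordinates are $0$. The dimension is at most
$$1+2R\sum_lQ_l=O\big(\eta^{-5/2}\sqrt T\log T\big).$$

For $l\ge1$, the error bound for linear interpolation gives
$$\Big|\Psi(x-1)-\big(1-\tfrac1{h_l}\big)\Psi(x)-\tfrac1{h_l}\Psi(x-h_l)\Big|\le\tfrac12h_l\|\psi_l''\|_\infty.$$
For $l=0$ the left side is zero. Put $\kappa_0=0$, and for $l\ge1$ put
$$\kappa_l=\tfrac e2h_l\|\psi_l''\|_\infty=O(2^{-l}\eta/T).$$

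Let $\Lambda\ge0$ fix the constant coordinate and act on each cycle by the right side of (4), with stride $h_l$ and drift $\kappa_l$. Let $\boldsymbol\kappa$ have entry $\kappa_l$ on every coordinate of level $l$, and $0$ on the constant coordinate. Then
$$0\le\Lambda b(u)-b(u-1)\le2\boldsymbol\kappa\quad(1-T\le u\le\infty),\qquad \Lambda\boldsymbol\kappa=e^{1/T}\boldsymbol\kappa.\tag{8}$$
Telescoping yields, for $u\ge0$ and $j\le T$,
$$0\le\Lambda^jb(u)-b(u-j)\le2eT\boldsymbol\kappa.\tag{9}$$

Let $c$ have entry $1/R$ at position $0$ of each cycle, and $0$ elsewhere. Then $c^\top b=\varphi$ and $c^\top\boldsymbol\kappa=O(\eta/T)$.

Set $B(s)=\mathbb E_s[b(\tau)]\ge0$, which equals $b(0)$ on $S_u$. By (1) and (8), $\mathcal PB\le\Lambda B$ outside $S_u$. By (7) and (9),
$$F_j\le c^\top\Lambda^jB\le F_j+O(\eta).$$
This gives (C2) and $\varepsilon$-tightness. ∎

## C Proofs for Section 6

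### C.1 Proof of Lemma 1

Put $\theta=1/n$, and define $G$ by
$$G(\sinh^2a)=\frac{\sinh(\theta a)}{\sinh a},\qquad|\operatorname{Im}a|<\pi/2.$$
This function is analytic on $\mathbb C\setminus(-\infty,-1]$ and is $O(|y|^{(\theta-1)/2})$ at infinity. It extends continuously to each side of the cut, with $G(-1)=\sin(\pi\theta/2)$.

The upper side of the cut corresponds to $a=b+\mathrm i\pi/2$ with $b\ge0$. There
$$\operatorname{Im}G=-\frac{\sinh(\theta b)\cos(\pi\theta/2)}{\cosh b}\le0.$$
Cauchy's formula and monotone convergence therefore give a nonnegative measure $\nu$ with
$$G(y)=\int_1^\infty\frac{d\nu(u)}{u+y},\qquad\int_1^\infty\frac{d\nu(u)}{u-1}=\sin\frac{\pi\theta}2.$$

Let $y_1,\dots,y_m\ge0$, with $m\le k$, be the distinct values of $\sinh^2(n\lambda_i/2)$. Newton's formula for the polynomial $r$ interpolating $G$ at these points reads
$$r(y)=\sum_{i=0}^{m-1}\ \prod_{l\le i}(y_l-y)\int_1^\infty\frac{d\nu(u)}{\prod_{l\le i+1}(u+y_l)}.$$

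Define $\Delta_ng(t)=\frac12\big(g(t+n/2)-g(t-n/2)\big)$. This operator multiplies $e^{\lambda t}$ by $\sinh(n\lambda/2)$, so
$$\Delta_1g=\Delta_n\,r(\Delta_n^2)\,g.\tag{10}$$

Let $\|\cdot\|$ denote the sum of the absolute coefficients of a combination of shifts. It is submultiplicative, with $\|\Delta_n\|=1$ and $\|y_l-\Delta_n^2\|=1+y_l$. Put $P_i(u)=\prod_{l\le i}\frac{1+y_l}{u+y_l}$. Then
$$\|r(\Delta_n^2)\|\le\int\sum_{i=0}^{m-1}\frac{P_i}{u+y_{i+1}}\,d\nu=\int\sum_{i=0}^{m-1}\frac{P_i-P_{i+1}}{u-1}\,d\nu\le\sin\frac\pi{2n}.$$

Evaluate (10) at $t=d-\frac12$. Its left side is $\frac12(g(d)-g(d-1))$. Its right side uses shifts by odd multiples of $n/2$ of size at most $(k-\frac12)n$. Since $n$ is odd, these land on integers, and the claim follows. ∎

### C.2 Proof of Lemma 2

Suppose that $k\le c_0\gamma^3\sqrt T$, where $c_0$ is a small absolute constant. Since $k\ge1$ and $\gamma\le1$, the horizon $T$ is then large and $\gamma\ge T^{-1/2}$. Put
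$$K=2k,\qquad\rho(\ell)=\max\{1-\ell/K,0\}.$$

A word $\omega=\omega_0\cdots\omega_t$ over $\{1,\dots,k\}$ has length $|\omega|=t$ and weight
$$c_{\omega_0}\Lambda_{\omega_0\omega_1}\cdots\Lambda_{\omega_{t-1}\omega_t}b_{\omega_t}.$$
The words of length $t$ have total weight $g(t)$. Write $\langle H\rangle$ for the weighted sum of a function $H$ over all words.

A *loop at $i$* is a closed walk from $i$ with no intermediate visit to $i$. Its weight is the product of its entries of $\Lambda$. Let $r_i$ be the sum, over all loops at $i$, of the weight times $\rho(\text{length})$.

**Step 1: Removing heavy letters.** Suppose that $r_i>2$. Then the loops at $i$ of length less than $K$ have total weight greater than $2$.

Take a word of length at most $3T/4$ that contains $i$, and insert $n=\lfloor T/(5K)\rfloor$ such loops at the first occurrence of $i$. The result has length less than $T$, and it determines both the original word and the inserted loops. Words of length less than $T$ have total weight at most $T$. The original words therefore have total weight at most $T2^{-n}$.

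Remove all letters with $r_i>2$ from the alphabet. On $[0,3T/4]$ this lowers $g$ by at most $kT2^{-n}\le\gamma/2$. We may thus assume that all $r_i\le2$, that $g\le1$, and that the jump is at least $\gamma/2$ on this range.

**Step 2: Statistics of words.** An *excursion* of a word is a pair of consecutive occurrences of one letter. Its length $\ell$ is their distance. Define
$$D=\sum_{\text{excursions}}\rho(\ell),\qquad L=\sum_{\text{excursions}}\ell\rho(\ell),\qquad I=\sum_{a=0}^{|\omega|}r_{\omega_a}.$$

All words that contribute below have length within $2\sqrt T$ of $d$, so their total weight is $O(\sqrt T)$. A word of length $t$ has at least $t+1-k$ excursions, whose lengths sum to at most $kt$. Hence
$$L\ge D\ge t/2-k\ge T/5.$$

Consider deleting one symbol from a word. This shortens at most $k-1$ excursions of other letters by one, and it merges or removes at most two excursions of its own letter. The function $\ell\rho(\ell)$ is $1$-Lipschitz and at most $K/4$. Thus $D$, $I$ and $L$ change by at most $3$, $2$ and $K$, respectively.

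Put
$$y=\frac{I-D}L,\qquad\Phi=\min\{y_+,1/K\}=\frac{\min\{(I-D)_+,\,L/K\}}L.$$
Deleting one symbol changes the last numerator by at most $5$. Since $\Phi\le1/K$, it changes $\Phi$ by at most $30/T$.

**Step 3: Insertion and deletion.** Deleting an excursion of length $\ell$ means removing its first $\ell$ symbols. This turns $\omega$ into a word $\omega'$. Pairs consisting of a word and an excursion correspond bijectively to triples consisting of a word, a position and a loop at that position. The correspondence preserves weight.

For finitely supported $U$ we obtain an identity of the kind used in Stein's method:
$$\langle(I-D)U\rangle=\Big\langle\sum_{\text{excursions}}\rho(\ell)\big(U(\omega')-U(\omega)\big)\Big\rangle.$$

Take $U=H/L$, where $H\ge0$ is supported on lengths within $\sqrt T$ of $d$. Let $\operatorname{Av}$ denote the average over the excursions of $\omega$ with probabilities $\ell\rho(\ell)/L$. Step 2 gives $|L(\omega)/L(\omega')-1|\le5K\ell/T$, and hence
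$$\langle yH\rangle=\Big\langle\operatorname{Av}\Big[\frac{H(\omega')-H(\omega)}\ell+O(K/T)\,H(\omega')\Big]\Big\rangle.\tag{11}$$

**Step 4: An energy bound.** Let $\chi(\omega)=\big(1-\big||\omega|-d\big|/\sqrt T\big)_+$, and apply (11) with $H=\chi^2\Phi$. Primes denote values at $\omega'$. We have $|\chi'-\chi|\le\ell/\sqrt T$. Also $\ell\Phi\le1$, since only $\ell<K$ contributes. Therefore
$$H'-H=\chi'^2(\Phi'-\Phi)+(\chi'^2-\chi^2)\Phi\le\ell\Big(\frac{31}T+\frac{2\chi\Phi}{\sqrt T}\Big).$$
Moreover, $KH'/T\le1/T$.

Put $J=\langle\chi^2y\Phi\rangle$. Since $\Phi^2\le y\Phi$, the Cauchy–Schwarz inequality gives $\langle\chi\Phi\rangle=O(T^{1/4}\sqrt J)$. Thus (11) yields $J\le O(T^{-1/2})+O(T^{-1/4}\sqrt J)$, and so
$$J=O(T^{-1/2}).\tag{12}$$

**Step 5: Testing the jump.** For an integer $W$ with $K\le W\le\sqrt T/2$, apply (11) with $H=\big(1-\big||\omega|-d\big|/W\big)_+$.

Apart from $O(K)$ exceptional lengths, the difference quotient in (11) equals $1/W$ for $d\le|\omega|<d+W$. It equals $-1/W$ for $d-W\le|\omega|<d$, and $0$ otherwise. Its absolute value never exceeds $1/W$. Using the jump, the bound $g\le1$ and $W^2\le T$, we obtain
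$$\langle yH\rangle\ge\gamma/2-O(K/W)-O(KW/T)=\gamma/2-O(K/W).$$

In the other direction, $y_+\le\Phi+Ky\Phi$. On the support of $H$ we have $\chi\ge1/2$, and this support has weight $O(W)$. By Cauchy–Schwarz and (12),
$$\langle yH\rangle\le O(\sqrt{WJ})+4KJ=O\big(W^{1/2}T^{-1/4}\big).$$

Consequently, for an absolute constant $C\ge1$,
$$\gamma\le C\big(K/W+W^{1/2}T^{-1/4}\big).$$
Choose $W=\lceil2CK/\gamma\rceil$. Then $W\le5Cc_0\gamma^2\sqrt T$, so this choice is admissible for small $c_0$. It gives
$$\gamma/2\le C\sqrt{5Cc_0}\,\gamma,$$
which is false for small $c_0$. ∎

### C.3 Proof of Theorem 4

The first action is $0$ with probability $1-p$ and $1$ with probability $p/2$. If it is $0$, a trajectory from $S_0$ has $x_t=x_0-t\ge1$ for all $t\le T$. This proves the safety claim.

Put $v(j,d)=V_j(d,0,0)$, and recall that $V_j\ge F_j\ge0$. We apply (C3) at three kinds of states.

- At $(d+1,0,0)$, it gives $v(j,d)\le v(j+1,d+1)$.
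- At the initial state $(d+1,0,0)$ with $T\le d\le2T-1$, it gives $v(T-1,d)\le1-p$.
- At the initial state $(2T,\,2T-1-d,\,0)$ with $0\le d\le2T-1$, it gives $\frac p2v(T-1,d)\le1$.

For $0\le j,d<T$, the first item gives $v(j,d)\le v(T-1,\,d+T-1-j)$. Hence
$$1\le v(j,d)\le2/p\quad(j\ge d),\qquad 0\le v(j,d)\le1-p\quad(j<d).\tag{13}$$

**Part 1.** The $T\times T$ matrix $A_{jd}=v(j,d)-1+p/2$ has rank at most $k+1$, and its entries have absolute value at most $2/p$. Let $\Gamma_{jd}=1/(j-d+\frac12)$. Hilbert's inequality states that $\Gamma$ has operator norm at most $\pi$.

By (13), $A_{jd}\Gamma_{jd}\ge\frac p2|\Gamma_{jd}|$. Each row of $\Gamma$ has absolute sum at least $\ln T$. Writing $\|A\|_*$ for the trace norm, we get
$$\frac p2\,T\ln T\le\sum_{j,d}A_{jd}\Gamma_{jd}\le\pi\|A\|_*\le\pi\sqrt{k+1}\,\|A\|_F\le\frac{2\pi T}p\sqrt{k+1}.$$
Thus $k+1\ge\big(p^2\ln T/(4\pi)\big)^2$.

For the remaining parts, let $d=\lfloor T/2\rfloor$ and $g(j)=\frac p2v(j,d)$. By (13), $g$ takes values in $[0,1]$ for $0\le j<T$. Its values for $j\ge d$ exceed its values for $j<d$ by at least $\gamma=p^2/2$.

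**Part 2.** By the Jordan form of $\Lambda$, the sequence $g$ is a pointwise limit of real exponential sums with at most $k$ terms. Lemma 1 involves finitely many points, so it applies to $g$.

If $k>T/6$, there is nothing to prove. Otherwise let $n$ be the largest odd integer with $n\le T/(2k)$. Then $n\ge3$ and $n\ge T/(4k)$, and all points in Lemma 1 lie in $[0,T-1]$. Hence $\gamma\le\pi/n\le4\pi k/T$, which gives $k\ge p^2T/(8\pi)$.

**Part 3.** Apply Lemma 2 with $b=\frac p2B(d,0,0)$ and $\gamma=p^2/2$. ∎
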